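# Geodesic Cycles of Length at Most Four Suffice to Encode Every Unweighted Graph Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanski et al. (2023) integrate fields exactly in $O(N\log^2N)$ time on $N$-vertex graphs of bounded connected treewidth. They state the same bound for all sparse graphs with geodesic cycles of bounded length. We show that the latter graphs can encode any unweighted graph metric. For every connected unweighted graph $G$ with $m$ edges and diameter $D$, we construct a graph with $m^{1+o(1)}D$ vertices, maximum degree at most 6 and no geodesic cycle longer than 4. Its distance matrix contains that of $G$, up to an additive constant. In the worst case $\Omega(mD)$ vertices are necessary, for any fixed bound on the cycle length and without any bound on the degree.

Integration on these graphs is therefore as hard as on arbitrary sparse graphs of subpolynomial diameter. Under the Orthogonal Vectors hypothesis it needs $N^{2-o(1)}$ time. Length 4 is the threshold: on bounded-degree graphs whose geodesic cycles are all triangles, we integrate any distance kernel with $O(N^{3/2}\log N)$ expected arithmetic operations.

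## 1 Introduction & Related Work

Let $G=(V,E)$ be a connected, undirected, unweighted graph on $N$ vertices. Given a field $\mathcal F:V\to\mathbb R$ and a function $f$, *graph-field integration* (GFI) asks for all the values

$$i(v)=\sum_{w\in V}f(\mathrm{dist}(w,v))\,\mathcal F(w),\qquad v\in V.$$

On a sparse graph, breadth-first search from every vertex takes $O(N^2)$ time. Choromanski et al. (2023, Theorem 2.4) achieve $O(N\log^2N)$ for every $f$ when $G$ has a tree-decomposition into connected bags of bounded size.

A cycle is *geodesic* if it contains a shortest path between any two of its vertices. Write $\ell(G)$ for the largest length of such a cycle, with $\ell=0$ for trees. Corollary 2.5 of the same paper extends the running time to all sparse graphs with bounded $\ell$, by appeal to Diestel & Müller (2012). However, their characterization of bounded connected treewidth requires bounded treewidth as well as bounded $\ell$. Square grids have $\ell=4$ and unbounded treewidth. This leaves a question: *Do short geodesic cycles, by themselves, make integration easier?*

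Known reductions give a partial answer. Under the Orthogonal Vectors (OV) hypothesis, the diameter of a sparse graph needs essentially quadratic time (Roditty & Vassilevska Williams, 2013). This persists for split graphs (Borassi et al., 2016), which have $\ell\le3$, so the corollary already conflicts with OV when degrees are unbounded. It also persists for bounded degree (Evald & Dahlgaard, 2016), with no bound on $\ell$.

Imposing both restrictions is a different matter. Geodesic cycles generate the cycle space, so every long cycle must be filled in by short ones. The filling can use no high-degree vertices, and it must not create shortcuts that erase the encoded distances. Graphs with bounded $\ell$ are the *shortcut graphs* of Hoda (2022), who studies them as a form of nonpositive curvature. We know of no earlier result encoding arbitrary graph metrics in bounded-degree shortcut graphs.

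Our contributions are the following.

1. We encode every connected unweighted graph with $m$ edges and diameter $D$ in a graph with degree at most 6, $\ell\le4$ and $m^{1+o(1)}D$ vertices (Sec. 2.2).
2. We derive an unconditional reduction from general unweighted GFI and a quadratic lower bound under OV. We also obtain an unconditional, nearly quadratic lower bound for the block decompositions used by separator factorization (Sec. 2.2).
3. We prove that the size of the encoding is optimal in the worst case, up to the factor $m^{o(1)}$ (Sec. 2.3).
4. We give subquadratic exact integrators for bounded-degree graphs with $\ell\le3$ (Sec. 2.4).

These results do not affect the theorem on bounded connected treewidth. Our graphs also have no bound on their genus, so the lower bounds do not apply to bounded-genus meshes.

## 2 Hosts and Graph Field Integration

### 2.1 Tractability and Geodesic Cycles

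All undirected graphs below are finite, connected and unweighted. Let $\mathcal Q$ be the class of graphs with maximum degree at most 6 and $\ell\le4$.

**Definition 2.1 (hosts).** A graph $H$ is a *host* of $G$ if there are an integer $C$ and vertices $u^-,u^+$ of $H$, for each $u\in V(G)$, such that

$$\mathrm{dist}_H(u^-,v^+)=C+\mathrm{dist}_G(u,v)\qquad\text{for all }u,v\in V(G).$$

The OV problem asks whether two lists of $p$ subsets of $\{1,\dots,d\}$ contain a disjoint pair, one set from each list. The *OV hypothesis* says that no word-RAM algorithm solves it in time $p^{2-\varepsilon}d^{O(1)}$ for any $\varepsilon>0$. We use this hypothesis only in Corollary 2.3(b).

**Table 1.** Exact GFI on graphs with short geodesic cycles. Upper bounds count arithmetic operations.

| Graphs | $f(z)$ | Time | Source |
|---|---|---|---|
| bounded treewidth and bounded $\ell$ | arbitrary | $O(N\log^2N)$ | Choromanski et al. (2023) |
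| bounded degree, $\ell\le3$ | $e^{-\lambda z}$ | $O(N)$ | Theorem 2.5 |
| bounded degree, $\ell\le3$ | arbitrary | $O(N^{3/2}\log N)$ expected | Theorem 2.5 |
| degree $\le6$, $\ell\le4$ | $z$ or $2^{-z}$ | $N^{2-o(1)}$ needed under OV | Corollary 2.3 |

### 2.2 Towards Lower Bounds: Hosts in $\mathcal Q$

**Theorem 2.2.** Every graph with $n\ge3$ vertices, $m$ edges and diameter $D$ has a host in $\mathcal Q$ with at most

$$mD\cdot2^{O(\sqrt{\log n\log\log n})}$$

vertices. The host can be constructed deterministically within the same time bound. If $D=O(1)$, then $O(m\log^2n)$ vertices suffice, with $C=O(\log n)$.

An *additive block* is a pair of vertex sets $(A,B)$ such that $\mathrm{dist}(u,v)=\alpha(u)+\beta(v)$ on $A\times B$ for some functions $\alpha,\beta$. Its *cost* is $|A|+|B|$. Separator factorization works by finding such blocks and treating each with a Hankel product.

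**Corollary 2.3.**

(a) Let $\gamma\ge1$. Suppose GFI on $\mathcal Q$ takes $O(N^\gamma)$ operations when $f$ is given as a table. Then GFI on every graph with $m$ edges and diameter $D$ takes $(mD)^{\gamma+o(1)}$ operations. The same implication holds for a fixed kernel $e^{-\lambda z}$.

(b) Under the OV hypothesis, exact GFI on $\mathcal Q$ has no $O(N^{2-\varepsilon})$-time algorithm for any $\varepsilon>0$, pre-processing included. This holds for $0/1$ fields and for either fixed kernel $f(z)=z$ or $f(z)=2^{-z}$.

(c) For infinitely many graphs in $\mathcal Q$, every cover of $V\times V$ by additive blocks has total cost $\Omega(N^2/\log^{10}N)$.

We outline the construction here. Full proofs are in Sec. A.1–A.4.

**Step 1: Turns.** Gluing graphs along convex subgraphs creates no new geodesic cycles. We therefore assemble the host from pieces bounded by convex trees. The first piece lies in a product of two trees and has diagonal edges along its boundary. These edges shorten the routes between chosen pairs of leaves.

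**Step 2: Lenses.** A turn can be crossed at no cost at the root. We compensate with pieces that are slow to cross near the root and fast near the leaves. A turn between two lenses is a *switch*. It carries the root and the chosen leaves across in equal time and penalizes other routes.

**Step 3: Scales.** A sequence of $D$ switches, each of height about $D$, simulates shortest paths in $G$ at a cost of roughly $mD^3$. To reach $mD$, we group the vertices hierarchically. Tall switches are used rarely and move whole groups. Short switches are used often and simulate individual edges.

### 2.3 The Size of a Host

**Theorem 2.4.** For all integers $p\ge2$ and $q\ge1$, there is a graph with $m=8pq$ edges and diameter $D=10q$ with the following property. For every $L\ge3$, each of its hosts $H$ with $\ell(H)\le L$ has at least $mD/(40L)$ vertices.

The proof is in Sec. A.5. Thus allowing longer geodesic cycles of bounded length, or unbounded degrees, saves at most a factor $m^{o(1)}$ in the worst case.

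### 2.4 When All Geodesic Cycles Are Triangles

**Theorem 2.5.** On bounded-degree graphs with $\ell\le3$, exact GFI takes $O(N)$ arithmetic operations for $f(z)=e^{-\lambda z}$. For any $f$ given as a table, it takes $O(N^{3/2}\log N)$ expected arithmetic operations. Both bounds include pre-processing.

The proof, in Sec. A.6, rests on the canonical clique paths of Januszkiewicz & Świątkowski (2006). Bergé & Habib (2021) use related dynamic programming on median graphs.

## 3 Conclusion

Bounded-degree graphs with $\ell\le4$ encode all unweighted graph metrics, and the worst-case overhead is the diameter, up to a subpolynomial factor. Under OV, a bound on $\ell$ gives truly subquadratic integration for every fixed degree exactly when that bound is at most 3. We have not determined whether degree 6 can be lowered, or whether Theorem 2.5 can be made near-linear for arbitrary kernels.

# Appendix

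## A Theoretical Analysis

### A.1 Warmup: Convex Gluing

A vertex set is *convex* if it contains every shortest path between any two of its vertices. A path that is the unique shortest path between its ends is convex. The following facts are standard.

**Lemma A.1.**

(i) If $S$ is convex and $K$ is a geodesic cycle, then $K\setminus S$ is connected or empty.

(ii) Glue $H_1$ and $H_2$ along a nonempty induced subgraph $S$ that is convex in both. Then $H_1$ and $H_2$ are convex in the resulting graph $H$, and $\ell(H)\le\max(\ell(H_1),\ell(H_2))$.

*Proof.* (i) Otherwise there are two vertices of $K\cap S$ such that both arcs between them leave $S$. One of these arcs is a shortest path, a contradiction.

(ii) A path that leaves $H_1$ and returns contains an excursion from $S$ inside $H_2$, which can be shortened. So $H_1$ is convex, and likewise $H_2$ and $S$. By (i), each geodesic cycle lies in one $H_j$, and it is geodesic there. ∎

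In particular, a convex subset of either piece remains convex after gluing.

### A.2 Turns, Lenses and Switches

Let $h\ge16$ be a multiple of 4. An *$h$-tree* is a rooted tree in which:

- all leaves have depth $h$;
- every vertex has at most two children;
- the root and every vertex of odd depth have exactly one child.

Write $o$ for the root, $|x|$ for depth, $x^\uparrow$ for the parent of $x$, and $x_a$ for its ancestor at depth $a$. Write $x\preceq x'$ if $x$ is an ancestor of $x'$ or equals it. Order pairs coordinatewise.

**Turns.** Let $X,Y$ be $h$-trees. The *corners* of a pair of leaves $(x,y)\in X\times Y$ are the $h/2$ pairs

$$(x_a,y_{h+2-a}),\qquad a=2,4,\dots,h.$$

The *middle corner* has $a=h/2$. Let $M$ be any set of corners of pairs of leaves.

The *turn* $Z$ has as vertices all pairs $(x,o)$ and $(o,y)$, together with all pairs that strictly precede a member of $M$. It has the edges of the Cartesian product between these vertices. For each $(x,y)\in M$, it also has a *diagonal* joining $(x,y^\uparrow)$ to $(x^\uparrow,y)$. Subgraphs of products of two trees, without diagonals, are studied by Bandelt et al. (2015).

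Every vertex of $Z$ has depth sum at most $h+1$, and the ends of diagonals have depth sum exactly $h+1$. Let $r(x,y)$ count the members of $M$ that are $\preceq(x,y)$.

**Lemma A.2.**

(i) We have $\ell(Z)\le4$, and the trees $X\times\{o\}$ and $\{o\}\times Y$ are convex.

(ii) Every path from $(x,o)$ to $(o,y)$ has length at least $|x|+|y|-r(x,y)$.

(iii) Let $x,y$ be leaves. If all their corners are in $M$, exactly one such path has length $3h/2$. Its vertices precede $(x,y)$ and have depth sum at least $h$. If only the middle corner is missing, there is such a path of length $3h/2+1$.

*Proof.* (i) For $x$ of even depth, let $S_x=\{(x,y)\in Z:|x|+|y|\le h\}$. This is a copy of a subtree of $Y$. Projection onto $Y$ does not increase distances, so a shortest path between vertices of $S_x$ must advance along the corresponding path of $Y$ at every step. No diagonal touches $S_x$, so the path stays in $S_x$. Thus $S_x$ is convex. The same holds with the coordinates exchanged, and this covers the two boundary trees.

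For $c\in X$ of odd depth, let $U_c=\{(x,y)\in Z:c\preceq x\}$. No diagonal leaves $U_c$, and every other edge leaving it ends in $S_{c^\uparrow}$. By Lemma A.1, a geodesic cycle $K$ that meets $U_c$ lies in $U_c\cup S_{c^\uparrow}$.

Since $S_o$ is a tree, $K$ meets some $U_c$. Choose $c$ deepest. Every first coordinate on $K$ is then $c^\uparrow$, $c$, or the child of $c$. The second coordinates are similarly confined around some $c'\in Y$. So $K$ lies in a $3\times3$ cell with center $(c,c')$.

If the center is absent from $Z$, the cell contains no cycle. Otherwise it is either a full grid, or a grid with its deepest vertex replaced by a diagonal. Its induced cycles are its faces of length 3 or 4 and its boundary of length 7 or 8. The boundary is not geodesic: two opposite neighbors of the center are at distance at least 3 along it.

(ii) The projections of the path must traverse all $|x|+|y|$ edges on the root paths of $x$ and $y$. Each step traverses at most one of these edges for the first time, unless it is one of the $r(x,y)$ diagonals counted.

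(iii) For a corner $(x_a,y_c)$, take the three steps

$$(x_a,y_{c-2}),\ (x_a,y_{c-1}),\ (x_{a-1},y_c),\ (x_{a-2},y_c).$$

These concatenate to a path of length $3h/2$.

Any path of that length attains equality in (ii). It therefore uses all $h/2$ diagonals and makes a first traversal at every step. Such a step never increases the first depth or decreases the second. Between consecutive diagonals, the only other route of this kind passes through a pair of depth sum $h+2$, which is not a vertex. This proves uniqueness.

If the middle corner is missing, replace its three steps by four steps through $(x_{a-2},y_{c-2})$. The vertices needed precede the neighboring corners, so they belong to $Z$. ∎

**Lenses.** Put $L_j=h-\lfloor3j/4\rfloor$. The *lens* of an $h$-tree $X$ has, for each $z\in X$, a path $(z,0),\dots,(z,L_{|z|})$, called a *line*.

Define $\pi_j:\{0,\dots,L_{j-1}\}\to\{0,\dots,L_j\}$ to be the identity if $L_j=L_{j-1}$. Otherwise $L_j=L_{j-1}-1$, and $\pi_j$ is the nondecreasing surjection that identifies 1 and 2. Join each $(z^\uparrow,s)$ to $(z,\pi_{|z|}(s))$ by a *rung*. The first vertices of the lines induce a copy of $X$, and so do the last vertices. These copies are the *ends* of the lens.

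**Lemma A.3.** A lens has $\ell\le4$ and convex ends. A path from $x$ in one end to $x'$ in the other that uses $\nu$ rungs has length at least $h-\frac34|x'|+\frac14\nu$. Moreover, $\nu\ge\mathrm{dist}_X(x,x')$.

*Proof.* The lines over an edge of $X$ form a ladder with at most one triangular face. Its induced cycles are its faces. Both lines are convex in it, since an excursion uses two rungs and saves at most one edge. Gluing these ladders gives $\ell\le4$.

Projection onto $X$ maps rungs to edges and collapses line edges. This gives the bound on $\nu$. Every edge leaving an end is a line edge, so the ends are convex.

Let $J\le|x'|+\nu$ be the greatest depth reached by the path. Composing the maps $\pi_j$ sends the path onto $\{0,\dots,L_J\}$ and collapses all its rungs. So it has at least $L_J\ge h-\frac34(|x'|+\nu)$ line edges. Add the $\nu$ rungs. ∎

**Switches.** Glue a lens of $X$ to the turn along $X\times\{o\}$, and a lens of $Y$ along $\{o\}\times Y$. The result is a *switch*. It has $\ell\le4$, and its two free ends, the *entry* $X$ and the *exit* $Y$, are convex.

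The two root lines form the *spine*. If all corners of a pair of leaves are in $M$, their two lines and the path of Lemma A.2(iii) form a *wire*. The spine and each wire have length $2h$. For leaves $x,y$, let $\mu(x,y)$ count their corners outside $M$.

**Lemma A.4.**

(i) The spine and every wire are convex.

(ii) Let $\phi:X\to\mathbb R$ and $\psi:Y\to\mathbb R$ be $\frac1{12}$-Lipschitz, with $\phi(o)=\psi(o)$. Suppose each pair of leaves satisfies one of the following:

- $\psi(y)-\phi(x)\le\mu(x,y)/3$;
- $\psi(y)-\phi(x)\le1$, and the middle corner of $(x,y)$ is outside $M$.

Then $\mathrm{dist}(x,y)\ge2h+\psi(y)-\phi(x)$ for every entry vertex $x$ and exit vertex $y$.

*Proof.* The three pieces are convex. So a shortest path from $x$ to $y$ crosses the first lens to some $x'$, crosses the turn to some $y'$, and then crosses the second lens. Let it use $\nu$ rungs in total, and put $\sigma=|x'|+|y'|$. By Lemmas A.2 and A.3, its length is at least

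$$2h+\nu/4+e,\qquad\text{where }e=\sigma/4-r(x',y').\tag{1}$$

If $\sigma\le h$, then $e=\sigma/4$. Otherwise at most $(\sigma-h)/2$ corners are $\preceq(x',y')$, so

$$e\ge\eta/4,\qquad\text{where }\eta=2h-\sigma.\tag{2}$$

(i) In both cases $e\ge0$. A crossing of length $2h$ is therefore shortest and uses no rungs. With Lemma A.2(iii), this shows that the spine and each wire are the unique shortest paths between their ends.

(ii) The term $\nu/4$ covers the change in $\psi-\phi$ between $(x,y)$ and $(x',y')$. It remains to prove $e\ge\psi(y')-\phi(x')$. For $\sigma\le h$, the right side is at most $\sigma/12$, and we are done.

Otherwise choose leaves $\bar x\succeq x'$ and $\bar y\succeq y'$, and put $\mu=\mu(\bar x,\bar y)$. It suffices to prove

$$e\ge\psi(\bar y)-\phi(\bar x)+\eta/12.$$

Since $r(x',y')\le h/2-\mu$, we have $e\ge\mu-\eta/4$. One third of this inequality plus two thirds of (2) gives $e\ge\mu/3+\eta/12$. This settles the first alternative.

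For the second alternative, if $\eta\ge6$ then (2) gives $e\ge1+\eta/12$. If $\eta<6$, the missing middle corner precedes $(x',y')$, so (2) improves to $e\ge1+\eta/4$. ∎

### A.3 Proof of Theorem 2.2

Fix an integer $b\ge2$, and let $t\ge1$ be least with $b^t\ge D$. Put

$$k=\lceil\log_2n\rceil,\qquad\Delta_i=30kb^i,\qquad h_i=400kb^i.$$

Diameters of vertex sets are measured in $G$. For partitions, $P\le P'$ means that $P$ refines $P'$, and $P\wedge P'$ is their common refinement.

**1. Partitions.** Walk around a spanning tree of $G$, listing fewer than $2n$ vertex occurrences. Cut the list into consecutive segments of $b^i$ entries, and assign each vertex to the segment of its first occurrence. This gives partitions $\mathcal A_0\le\mathcal A_1\le\cdots$, where $\mathcal A_0$ consists of singletons. The partition $\mathcal A_i$ has at most $2n/b^i+1$ parts, each of diameter less than $b^i$.

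**Lemma A.5.** For each $i\ge1$, one can find in $O(mk)$ time a family $\mathcal C_i$ of at most $k+1$ partitions with these properties:

- each is refined by $\mathcal A_{i-1}$ and has parts of diameter at most $\Delta_i$;
- every walk with at most $b^i$ edges lies in a part of one of them.

*Proof.* We use standard ball growing, as in Awerbuch et al. (1998). Put $s=2b^i$. Call a vertex *covered* once its $s$-ball lies in a part of some partition.

To build one partition, start with $G'=G$ and let $R$ be the set of uncovered vertices. Pick a vertex of $R$, and let $B(\rho)$ be the ball of radius $\rho$ around it in $G'$. Take the least $\rho\in\{0,2s,4s,\dots\}$ for which passing to $B(\rho+2s)$ at most doubles both $|B\cap R|$ and the sum of the $G$-degrees in $B$. Then $\rho\le6ks$.

Make $B(\rho+s)$ a part and delete it from $G'$. Delete $B(\rho+2s)$ from $R$. Repeat until $R$ is empty, and make the remaining vertices singletons.

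The $s$-ball of every vertex still in $R$ remains inside $G'$. So each new part covers $B(\rho)\cap R$, which is at least half of what leaves $R$. Hence $k+1$ partitions cover all vertices. The degree condition bounds the work by $O(m)$ per partition, and the parts have diameter at most $14ks$.

Finally, choose a representative of each part of $\mathcal A_{i-1}$ and move the whole part to wherever its representative lies. Diameters remain at most $28kb^i+2b^{i-1}\le\Delta_i$. Along a walk with at most $b^i$ edges, all representatives lie within distance $s$ of its first vertex. ∎

**2. Trees.** A *state* is a chain of partitions $P_0\le\cdots\le P_t$ with $P_0=\mathcal A_0$ and $P_t=\{V\}$. For $i\ge1$, we require that $\mathcal A_{i-1}\le P_i$ and that the parts of $P_i$ have diameter at most $\Delta_i$.

The tree of a state has a *level-$i$ node* for each part of $P_i$. For $i\ge1$, join this node to the level-$(i-1)$ nodes it contains by an $h_i$-tree called a *broom*. To build the broom, label each of those nodes by the $k$-bit name of its least vertex and take the binary trie of these labels. Subdivide each edge once, add a path of two edges above the root, and extend the leaves by paths to depth $h_i$.

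Every broom vertex of depth at least $4k$ lies above exactly one leaf of that broom. The leaves of the whole tree are the vertices of $G$.

**3. Stages.** A *stage* is a graph joining the tree of one state, its entry, to the tree of the next, its exit. There are two kinds.

*Regrouping at level $i$, for $1\le i<t$.* Replace $P_i$ by $P_i'$, where one of the two equals $P_{i-1}$. Call the level-$(i+1)$ nodes *active*, and put $h=h_{i+1}+h_i$. Below each active node, the next two layers of brooms form $h$-trees $X$ and $Y$ in the old and new trees. They have the same leaves. Build their switch, taking for $M$ all corners of all pairs $(A,A)$ with $A$ a leaf.

One of $X,Y$ has no branching from depth $4k$ onward, and neither branches in its last $4k$ levels. Each turn vertex on a wire has depth sum at least $h$, so one of its coordinates lies above a unique leaf. Hence the wires are disjoint.

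*Relaxation.* Keep the state. Call the level-1 nodes active, and put $h=h_1$. For an active node $Q$, let $X=Y$ be its broom. Put in $M$ all corners of $(u,u)$ for $u\in Q$. For each ordered pair of adjacent vertices $u,v\in Q$, also put in all corners of $(u,v)$ except the middle one.

In either kind of stage, the rest of the tree is unchanged. It consists of a top subtree and, for a regrouping, one bottom subtree under each leaf of a switch. Take the Cartesian product of each such subtree with a path of length $2h$. Glue the top product to the spines, and each bottom product to its wire, along the paths lying over the shared nodes. We call $2h$ the *duration* of the stage.

**Lemma A.6.** A stage has $\ell\le4$, and its entry and exit trees are convex.

*Proof.* The product of a tree and a path is glued from ladders along convex paths. So Lemmas A.1 and A.4(i) give $\ell\le4$ and show that every piece is convex. We prove that the entry tree $T$ is convex. The exit is symmetric.

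Form a tree $T^*$ from $T$ by identifying, below each active node, all vertices of equal depth. The quotient map extends to the stage as follows. A product vertex goes to the image of its tree coordinate. Below the relevant active node, a lens vertex over $z$ goes to depth $|z|$, and a turn vertex $(x,y)$ goes to depth $\min(h,|x|+|y|)$.

This map does not increase distances, and it collapses every edge leaving $T$. Suppose two vertices of $T$ are not both below the same active node. Their distances in $T$ and $T^*$ then agree, so no shortest path between them leaves $T$.

Now suppose both are below the same active node. If they lie in one bottom product, the claim follows from the product metric. Otherwise a shortest path consists of a path in the switch, possibly preceded and followed by paths in bottom products.

Replace each product portion by an equally long path that runs through $T$ to the start of the wire and then along the wire. The portion in the switch becomes a shortest path between two of its entry vertices, so it lies in the entry. Thus the original path passes between pieces only at the starts of the wires, and it too lies in $T$. ∎

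Glue any sequence of consecutive stages along their common trees. The resulting graph $H$ has $\ell\le4$. Its degrees are bounded as follows.

- Vertices that lie only in a product, or on a tree where two stages or a lens and a turn meet, have degree at most 5.
- Other lens vertices have two line edges, at most two upward edges and at most two downward edges.
- Other turn vertices have at most $3+3$ neighbors in the turn, and an end of a diagonal has only 3.
- A turn vertex on a glued wire gains one more neighbor. One of its coordinates does not branch, so it had at most 5.

Thus $H\in\mathcal Q$. Let $u^-$ and $u^+$ be the leaf $u$ in the first and last trees, and let $C$ be the total duration.

**4. The lower bound on distances.** Fix $u\in V$ and put $g=\mathrm{dist}_G(u,\cdot)$. On the tree of any state, give each node $Q$ the value $\min_{w\in Q}g(w)$. On each broom, keep the root's value down to depth $4k$, and interpolate linearly from there to the leaves. The slope is at most $\Delta_i/(h_i-4k)<1/12$.

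Let $\phi$ and $\psi$ be these functions on the entry and exit of a stage. They agree on the unchanged subtrees. We check the hypothesis of Lemma A.4(ii) for each switch. It is immediate for pairs of equal leaves.

*Regrouping.* Assume $P_i'=P_{i-1}$. The other case exchanges the two trees. Let $A\ne A'$ be leaves, and let $j\in\{i,i+1\}$ be the lowest level at which they share a node of $X$. Their values differ by at most $\Delta_j$.

Consider a corner of $(A,A')$ with $h-h_j+4k\le a\le h-4k$. Its second coordinate lies only above $A'$, and its first coordinate does not lie above $A'$. So it is outside $M$. Hence

$$\mu(A,A')\ge h_j/2-4k\ge3\Delta_j.$$

*Relaxation.* A corner with $4k\le a\le h-4k$ belongs to only one pair of leaves. For adjacent vertices, the middle corner is therefore outside $M$, and $g$ differs by at most 1. For distinct nonadjacent vertices, $\mu\ge h_1/2-4k\ge3\Delta_1$, and $g$ differs by at most $\Delta_1$.

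Now define a function $\Phi$ on the stage. On the products, put $\Phi(z,s)=\phi(z)+s$. On a switch with entry $X$, put

$$\Phi(w)=\min_{x\in X}\bigl(\phi(x)+\mathrm{dist}(x,w)\bigr).$$

The latter function is 1-Lipschitz and equals $\phi$ on the entry. By Lemma A.4(ii), it is at least $2h+\psi$ on the exit. Along a spine or a glued wire it must therefore increase by exactly 1 at each step. So the two definitions agree wherever pieces meet, and $\Phi$ is 1-Lipschitz on the whole stage.

Consequently, crossing the stage from $x$ to $y$ costs at least $2h+\psi(y)-\phi(x)$. Summing over the stages, which are convex in $H$, gives

$$\mathrm{dist}_H(u^-,v^+)\ge C+\mathrm{dist}_G(u,v).\tag{3}$$

**5. The schedule.** Every stage can be crossed from a leaf to the same leaf in exactly its duration. By Lemma A.2(iii), a relaxation can also be crossed from a leaf to any $G$-neighbor in the same part of $P_1$, at extra cost 1.

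Say that a sequence of stages *serves* a walk if its edges can be taken in this way, in order, in distinct relaxations. Equality holds in (3) whenever a shortest path from $u$ to $v$ is served.

We define a sequence $\mathrm{Run}(i)$. It starts and ends with $P_j=\mathcal A_j$ for all $j<i$, and it never changes $P_j$ for $j\ge i$.

$\mathrm{Run}(1)$ consists of $b$ relaxations. $\mathrm{Run}(i+1)$ makes $b$ passes through $\mathcal C_i$, doing the following for each $F\in\mathcal C_i$:

1. Regroup $P_i$ to $\mathcal A_{i-1}$.
2. Regroup $P_i$ to $F\wedge P_{i+1}$.
3. Perform $\mathrm{Run}(i)$.

It finishes by regrouping $P_i$ to $\mathcal A_{i-1}$ and then to $\mathcal A_i$. All these regroupings are allowed, because $P_{i-1}=\mathcal A_{i-1}$ at those times and $\mathcal A_i\le P_{i+1}$.

We claim that $\mathrm{Run}(i)$ serves every walk with at most $b^i$ edges inside a part of $P_i$. This is clear for $i=1$. For the inductive step, cut the walk into at most $b$ subwalks with at most $b^i$ edges each. By Lemma A.5, each subwalk lies in a part of some $F\wedge P_{i+1}$. So the $j$th subwalk is served during the $j$th pass.

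Since $b^t\ge D$, the sequence $\mathrm{Run}(t)$ serves all shortest paths and yields a host.

**6. Size and construction time.** Every state satisfies $|P_j|\le3nb^{1-j}$. Its tree therefore has

$$O\Bigl(\sum_i|P_{i-1}|h_i\Bigr)=O(tnkb^2)$$

vertices. Each pair of leaves used to define $M$ contributes $O(h^2)$ vertices to a turn. So the turns have $O(|P_{i-1}|h^2)=O(nkb^3h)$ vertices in a regrouping and $O(mkbh)$ in a relaxation. Every stage thus has size $O(mtkb^3)$ times its duration.

The duration $C_i$ of $\mathrm{Run}(i)$ satisfies

$$C_1=O(kb^2),\qquad C_{i+1}\le b(k+1)\bigl(C_i+O(kb^{i+1})\bigr).$$

Hence $C=O(b^{t+1}(k+1)^t)$. Using $b^t\le bD$, we obtain

$$|V(H)|=O\bigl(mD\cdot t\,b^5(k+1)^{t+1}\bigr).$$

Taking $b=2^{\lceil\sqrt{k\log_2(k+1)}\rceil}$ gives the general bound. For $D=O(1)$, take $b=\max(2,D)$, so that $t=1$. All pieces can be listed explicitly, with logarithmic overhead for identifying repeated vertices. ∎

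### A.4 Proof of Corollary 2.3

(a) Place $\mathcal F(u)$ at $u^-$ and zero elsewhere. Integrate on the host with a kernel equal to $f(z-C)$ for $C\le z\le C+D$, and read the answers at the vertices $v^+$. For $e^{-\lambda z}$, keep the kernel and multiply the answers by $e^{\lambda C}$.

(b) We use a standard OV graph, following Roditty & Vassilevska Williams (2013). Create a vertex for each set and for each element that occurs, and join each set to its elements. Add two adjacent vertices, one joined to every set of the first list and the other to every set of the second.

This graph has $O(pd)$ edges and diameter at most 5. Sets from opposite lists are at distance 3 if they are disjoint, and at distance 2 otherwise. Its host has $N=O(pd\log^2(pd))$ vertices, with $C=O(\log(pd))$.

Put field 1 on the vertices $u^-$ of the first list and 0 elsewhere. Both kernels satisfy $f(C+2)\ne f(C+3)$. So a set $v$ of the second list has a disjoint partner exactly when $i(v^+)\ne p\,f(C+2)$. An $O(N^{2-\varepsilon})$-time integrator would therefore refute the OV hypothesis.

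(c) We use a random disjointness matrix, in the spirit of Katz (2012). Put $s=\lceil4\ln p\rceil$ and $d=s^2$. Include each element in each set independently with probability $1/s$. Two sets are disjoint with probability $(1-1/d)^d\ge1/4$. So, with probability at least $1/7$, there are at least $p^2/8$ disjoint pairs.

A random set lies inside a given set of size at most $d/2$ with probability at most $e^{-s/2}\le p^{-2}$. The probability that some set of size at most $d/2$ contains $d$ members of one list is therefore at most $2^{d+1}p^{-d}=o(1)$. Fix an instance with at least $p^2/8$ disjoint pairs in which this does not happen.

In a rectangle of disjoint pairs, one side lies inside some set $S$ and the other inside its complement. One of these has size at most $d/2$, so one side has fewer than $d$ members.

Take the host from (b), which has $p\le N=O(p\log^4p)$. Restrict an additive block $(A,B)$ to the vertices $u^-$ of the first list and $v^+$ of the second. Only two distances occur, so $\alpha$ or $\beta$ is constant there. The disjoint pairs in the block thus form a rectangle, and there are at most $d(|A|+|B|)$ of them. Every cover costs at least $p^2/(8d)=\Omega(N^2/\log^{10}N)$. ∎

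### A.5 Proof of Theorem 2.4

Take $p$ cycles of length $6q$, and join each to a common center by a path of length $2q$. This graph $G$ has $8pq$ edges and diameter $10q$. Let $H$ be a host with $\ell(H)\le L$.

Suppose $z$ lies on a shortest $u^-$–$v^+$ path and $z'$ on a shortest $w^-$–$x^+$ path. Exchanging the tails of these paths gives

$$2\,\mathrm{dist}_H(z,z')\ge\mathrm{dist}_G(u,x)+\mathrm{dist}_G(w,v)-\mathrm{dist}_G(u,v)-\mathrm{dist}_G(w,x).\tag{4}$$

On one cycle, choose equally spaced vertices $v_0,\dots,v_5$, indexed modulo 6. Let $W_i$ be a walk made of shortest paths from $v_i^-$ to $v_i^+$ and from there to $v_{i+1}^-$. The six walks form a closed walk.

Let $i,j$ be distinct and nonconsecutive. For the constituent paths of $W_i$ and $W_j$, the right side of (4) is at least $4q$, $3q-q$ or $4q-2q$, according as zero, one or two of them are second halves. So $\mathrm{dist}_H(W_i,W_j)\ge q$. For walks belonging to different cycles, (4) gives distance at least $3q$.

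For $0\le j<q$, let $E_j$ be the set of edges between distance $j$ and distance $j+1$ from $W_0$. Relate two edges of $E_j$ if they lie on a common geodesic cycle, and take the equivalence classes this generates.

Since $E_j$ is a cut, each class meets every geodesic cycle in an even number of edges. Geodesic cycles generate the binary cycle space, a standard fact that Diestel & Müller (2012, Sec. 4) use similarly. So every closed walk traverses each class an even number of times.

Among the six walks, only $W_1$ and $W_5$ use edges of $E_j$, and $W_1$ does so an odd number of times. Some class therefore contains edges of both. This yields a sequence of vertices at distance $j$ from $W_0$ that starts on $W_1$, ends on $W_5$, and has consecutive distances at most $L/2$.

Along this sequence, the distance from $W_1$ goes from 0 to at least $q$. So at least $2q/L$ distinct vertices of the sequence are at distance less than $q$ from $W_1$. These sets of vertices are disjoint for different $j$ and for different cycles. Hence

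$$|V(H)|\ge\frac{2pq^2}{L}=\frac{mD}{40L}.\qquad∎$$

### A.6 Proof of Theorem 2.5

Graphs with $\ell\le3$ are the 1-skeleta of systolic complexes (Chepoi, 2000). We use the following published fact about them.

**Lemma A.7** (Januszkiewicz & Świątkowski, 2006, Sec. 7). Let $\ell(G)\le3$, and let $\sigma$ be a nonempty clique whose vertices all have distance $j\ge1$ from a vertex $w$. Then the common neighbors of $\sigma$ at distance $j-1$ from $w$ form a nonempty clique.

Call this clique the *projection* of $\sigma$. The local description of iterated projections in Step 1 is also due to these authors; see Chalopin et al. (2022) for an extension. We prove the form we need.

**1. One directed path for each pair.** Let $\Gamma(\rho)$ be the set of vertices equal or adjacent to some vertex of $\rho$. Let $\Gamma^*(\rho)$ be the set of vertices equal or adjacent to every vertex of $\rho$.

Build a digraph whose nodes are ordered pairs of disjoint nonempty cliques whose union is a clique. Add the arc $(\rho,\sigma)\to(\sigma,\tau)$ when

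$$\Gamma(\rho)\cap\Gamma^*(\tau)=\sigma.\tag{5}$$

For bounded degree, this takes $O(N)$ time. For $v\ne w$, projecting $\{v\}$ repeatedly towards $w$ gives cliques $\{w\}=\sigma_0,\dots,\sigma_{\mathrm{dist}(w,v)}=\{v\}$. Every consecutive triple satisfies (5).

Conversely, take a directed walk $(\sigma_0,\sigma_1),(\sigma_1,\sigma_2),\dots$ with $\sigma_0=\{w\}$. We claim that $\sigma_j$ lies at distance $j$ from $w$ and projects to $\sigma_{j-1}$. This is clear for $j=1$. Assume it for $j$, and let $z\in\Gamma^*(\sigma_j)\cap\Gamma^*(\sigma_{j+1})$ have distance at most $j$ from $w$.

If this distance is $j-1$, then $z\in\sigma_{j-1}$. If it is $j$, the projection of $\sigma_j\cup\{z\}$ is a nonempty subset of $\sigma_{j-1}$. In both cases $z\in\Gamma(\sigma_{j-1})$, so $z\in\sigma_j$ by (5).

Applied to the vertices of $\sigma_{j+1}$, this shows that they have distance $j+1$. Applied to the projection of $\sigma_{j+1}$, which is a clique containing $\sigma_j$, it shows that the projection equals $\sigma_j$. This proves the claim.

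For each vertex $w$, add a source with arcs to all nodes $(\{w\},\sigma)$ and a sink with arcs from all nodes $(\sigma,\{w\})$. Add an arc from this source to this sink. There is now exactly one walk from source $w$ to sink $v$, and it has $\mathrm{dist}(w,v)+1$ arcs. Delete the nodes that lie on no source–sink walk. What remains is acyclic and has size $O(N)$.

**2. Integration.** For $e^{-\lambda z}$, propagate the field in topological order, multiplying by $e^{-\lambda}$ on every arc that does not enter a sink. This takes $O(N)$ operations.

For general $f$, we sample nodes as in Ullman & Yannakakis (1991). Put $R=\lceil\sqrt N\ln N\rceil$ and sample each node with probability $\min(1,3/\sqrt N)$. There are $N^2$ source–sink paths. So, with constant probability, the sample has $O(\sqrt N)$ nodes and meets every such path with at least $R$ nodes. A longest-path computation checks this in linear time, and we resample on failure.

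Process the sampled nodes one at a time. For the current node, find the sources that reach it and the sinks it reaches, together with the path lengths. The paths through it form an additive block. Their contribution is a Hankel product of order $O(N)$, computed by FFT in $O(N\log N)$ operations. Then delete the node, so that no path is counted twice.

All surviving source–sink paths have fewer than $R$ arcs. Propagate the field for $R$ steps, weighting the mass that reaches a sink at step $j$ by $f(j-1)$. The total expected cost is

$$O(\sqrt N\cdot N\log N+NR)=O(N^{3/2}\log N).\qquad∎$$
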